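# Two Orbits Are Enough: The Limits of Tractable Inference through Variable-Value Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry is expected to make probabilistic inference tractable when it leaves few orbits on the state space. We determine how far this holds for binary variables and for symmetries that may both permute variables and flip their values. We construct explicit symmetry groups with exactly two orbits for which MPE inference is NP-hard, and others for which marginal inference is #P-hard, in every non-uniform invariant distribution. The dividing lines depend on the width of the group, the largest number of positions to which it can move one variable. Assume that the weight of a state can be computed efficiently. Given a group of width at most three, exact inference with arbitrary evidence is polynomial in the numbers of variables and orbits. At width four, marginal inference is already #P-hard with two orbits. At every fixed width, randomized MPE and approximate marginal inference remain polynomial in the numbers of variables and orbits. At unbounded width, both are NP-hard with two orbits.

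## 1 Introduction

Lifted inference algorithms save work by treating symmetric states together. Niepert and Van den Broeck (2014) explained this saving through finite partial exchangeability. A sufficient statistic divides the states into *orbits* of equal probability, and evidence cuts each orbit down to a *suborbit*. By their Theorem 2, inference is polynomial in the number of orbits whenever states can be evaluated and suborbits can be searched and counted efficiently. Their Theorem 4 establishes the conditions on suborbits for exchangeable decompositions of bounded width. They close by suggesting that automorphisms beyond the renaming of objects could give further tractable models.

This raises the question of whether the conditions on suborbits are needed. For an arbitrary statistic they clearly are, since the statistic could be the truth value of a hard formula. The question has substance when the orbits are those of a symmetry group, so that all states in an orbit look alike. We study it for *variable-value symmetries* (Anand et al. 2017), which permute variables and flip their values. These are exactly the bijections of the state space that turn partial assignments into partial assignments.

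We show that the conditions can fail at the first opportunity. A group with one orbit admits only the uniform distribution. With two orbits, deciding whether a suborbit is nonempty can be NP-complete, and counting it can be #P-hard. Moreover, every Bayesian or Markov network over binary variables with rational tables arises from a two-orbit distribution of polynomial size by conditioning and marginalizing.

We also locate the point at which hardness begins. The *width* of a group is the largest number of positions to which it can move one variable. For $n$ variables, $N$ orbits and efficiently computable state weights, our results are as follows.

| Width | Exact marginals | MPE and approximate marginals |
|---|---|---|
| at most 3 | polynomial in $n,N$, given the group | polynomial in $n,N$, given the group |
| at most $w$, for fixed $w\ge4$ | #P-hard with $N=2$ | randomized polynomial in $n,N$ |
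| unbounded | #P-hard with $N=2$ | NP-hard with $N=2$ |

The lower bounds use value flips, and we make no hardness claim for groups that only permute variables. As in the framework of Niepert and Van den Broeck, symmetry here is a property of the distribution. Our hard distributions can be written with one global formula of polynomial size; they are not given by factors of bounded arity.

## 2 A Case Study: Markov Logic with Parity

The results do not depend on a representation language. We illustrate them in Markov logic (Richardson and Domingos 2006), where the main construction has a simple reading.

### Parity Formulas

A ground Markov logic network (MLN) is a list of weighted propositional formulas. A formula of weight $\omega$ multiplies the weight of each state that satisfies it by $e^{\omega}$. We allow exclusive or, written $\oplus$, as a connective.

Take $k$ people, with an atom $\mathtt{Smokes}(i)$ for each person and an atom $\mathtt{Friends}(i,j)$ for each unordered pair. Abbreviate
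$$\mathtt{Odd}(i)\;=\;\mathtt{Smokes}(i)\oplus\bigoplus_{j\ne i}\mathtt{Friends}(i,j),$$
and give all formulas $\mathtt{Odd}(i)\wedge\mathtt{Odd}(j)$ the same weight.

Renaming the people is a symmetry of this model, but renamings leave $2^{\Omega(k^2)}$ orbits. Flipping $\mathtt{Friends}(i,j)$, $\mathtt{Smokes}(i)$ and $\mathtt{Smokes}(j)$ together is also a symmetry. Such flips can remove all friendships, after which only the number of smokers matters. The two kinds of symmetry together leave just $k+1$ orbits.

### Lifted Inference and Orbits

Automorphism groups of graphical models have been used for sampling (Niepert 2012) and for variational inference (Bui, Huynh, and Riedel 2013). Anand et al. (2017) introduced variable-value symmetries to obtain larger orbits for sampling, and Madan et al. (2018) generalized them to blocks of variables. Holtzen, Millstein, and Van den Broeck (2019) gave an exact algorithm that enumerates the orbits with at most $nN$ calls to a graph isomorphism tool. It handles variable permutations and evidence that is invariant under the group.

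On the negative side, Van den Broeck and Davis (2012) proved that conditioning on binary atoms is #P-hard in liftable models. In that setting renamings leave exponentially many orbits, so the result does not rule out algorithms polynomial in $N$. Our lower bounds rule out any running time of the form $f(N)\cdot\mathrm{poly}(n)$ for variable-value symmetries, unless $\mathrm P=\mathrm{NP}$.

## 3 Variable-Value Symmetry

We identify the states of binary variables $\mathbf X=\{X_1,\dots,X_n\}$ with vectors $x\in\mathbb F_2^n$. Arithmetic on states and statistics is modulo two. Two states are *neighbors* if they differ in one variable.

**Definition 1 (Relabeling).** A *relabeling* is a map $g(x)=\pi x+a$, where $\pi$ permutes the coordinates and $a\in\mathbb F_2^n$. For a group $G$ of relabelings, a distribution is *$G$-invariant* if $\Pr(g(x))=\Pr(x)$ for all $g\in G$ and all $x$.

Relabelings map neighbors to neighbors. We write $N$ for the number of orbits of $G$ on states. A distribution is $G$-invariant exactly when it is partially exchangeable with respect to the statistic that names the orbit of a state.

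**Definition 2 (Width).** The *components* of $G$ are the orbits of its permutations $\pi$ on the variables. The *width* of $G$ is the size of its largest component.

The group moves variables within components. In an exchangeable decomposition, by contrast, the components themselves are exchanged.

### Orbits and Probabilistic Inference

Evidence $e$ is an assignment to some of the variables, and its *completions* are the states that agree with it. For an orbit $S_t$, the suborbit $S_{t,e}$ is the set of completions of $e$ in $S_t$. We consider three tasks:

- *MPE inference*: find a most probable completion of $e$;
- *marginal inference*: compute $\Pr(e)$;
- *approximate marginal inference*: compute $\Pr(e)$ within a factor $1\pm\varepsilon$.

Probabilities are rational throughout. Our algorithms assume that a rational weight $W(x)\ge0$ proportional to $\Pr(x)$ can be computed in polynomial time. Groups are given by generators, and hardness is under polynomial-time Turing reductions.

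The following notion is our source of groups with two orbits.

**Definition 3 (Homogeneous Statistic).** A statistic $T:\mathbb F_2^n\to\mathbb F_2$ is *homogeneous* if for all states $x,x'$ there is a relabeling $g$ such that $g(x)=x'$ and $T\circ g+T$ is constant.

Every homogeneity proof below finds $g$ in polynomial time.

**Lemma 1.** *Let $T$ be nonconstant and homogeneous. Then some group $G$ of relabelings has exactly the two orbits $S_0=T^{-1}(0)$ and $S_1=T^{-1}(1)$, each of size $2^{n-1}$. If the relabelings of Definition 3 can be found in polynomial time, so can generators of $G$. If they all preserve each part of a fixed partition of $\mathbf X$ into sets of size at most $w$, then $G$ has width at most $w$.*

*Proof.* For each neighbor of $0$, take a relabeling from Definition 3 that maps $0$ to it. Let $\Gamma$ be the group these generate. The $\Gamma$-orbit of $0$ contains all neighbors of $0$, and hence all neighbors of each of its members. Thus $\Gamma$ is transitive on states.

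The map $g\mapsto T\circ g+T$ is a homomorphism $\Gamma\to\mathbb F_2$. Let $G$ be its kernel. An element of $\Gamma$ that takes $x$ to $x'$ has image $T(x)+T(x')$. So the orbits of $G$ are $S_0$ and $S_1$, and any element of $\Gamma\setminus G$ exchanges them. Schreier's lemma gives generators for this subgroup of index two. The claim about width is immediate. ∎

### Markov Logic Case Study

Give person $i$ two unary atoms with values $u_i,v_i$, and put $y_i=u_i+v_i$. For a graph on the people with edge set $E$, let
$$T_E=\sum_{\{i,j\}\in E}y_iy_j+\sum_i v_i. \tag{1}$$
This statistic is homogeneous. Swapping $u_j$ with $v_j$ fixes $y$ and adds $y_j$ to $T_E$. Flipping $u_i$ changes $y_i$ and adds a linear form in $y$, which swaps can cancel. We can therefore move $y$ to any target. Flipping both atoms of a person then adjusts $v_i$, fixes $y$, and changes $T_E$ by a constant.

This cancellation is due to Krotov and Potapov (2014), who used it to build transitive perfect codes from quadratic functions. It is the starting point for both of our constructions.

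## 4 Intractability with Two Orbits

The statistic (1) will turn out to be tractable. We obtain hard statistics from it in two ways. The first composes it with itself, which increases the width. The second adds one more layer of cancellation and keeps the width at four.

### Unbounded Width

For a single edge, (1) becomes
$$A(u_1,u_2,u_3,u_4)=(u_1+u_2)(u_3+u_4)+u_2+u_4 .$$
Up to relabeling, this is the function that Ambainis (2006) iterated in his work on query complexity. Define $A_h$ on $4^h$ inputs by
$$A_0(u)=u,\qquad A_{h+1}(u^1,\dots,u^4)=A\big(A_h(u^1),\dots,A_h(u^4)\big).$$
In this subsection, a *formula* is built from variables, constants, negations and binary conjunctions, with disjunctions expressed by De Morgan's law. Its *depth* counts only conjunctions.

**Lemma 2.** *The statistic $A_h$ is nonconstant and homogeneous. Every formula $\varphi$ of depth at most $h$ can be obtained from $A_h$ by replacing each input with a constant or a literal, so that each variable occupies as many inputs as it has occurrences in $\varphi$. The substitution can be computed in time polynomial in $4^h$ and $|\varphi|$.*

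The proof is an induction, given in the appendix.

Evidence cannot force two inputs to be equal, so Lemma 2 alone yields only formulas in which each variable occurs once. We need to share variables between inputs without losing symmetry. To do so, we introduce a variable for *every* set of inputs that might be shared.

Let $d\in\{2,3\}$. Take a variable $X_K$ for each $K\subseteq\{1,\dots,4^h\}$ of size $1$ or $d$, and set
$$(\partial x)_i=\sum_{K\ni i}x_K,\qquad T_{h,d}(x)=A_h(\partial x).$$

**Lemma 3.** *The statistic $T_{h,d}$ is nonconstant and homogeneous. Let $\varphi$ be a formula of depth at most $h$ in which every variable occurs exactly $d$ times. Then we can efficiently compute evidence $e$ whose unassigned variables correspond to those of $\varphi$, and on whose completions $T_{h,d}$ equals $\varphi$.*

*Proof.* The linear map $\partial$ is onto, so $T_{h,d}$ is nonconstant. Given $x,x'$, Lemma 2 provides $g(u)=\pi u+a$ with $g(\partial x)=\partial x'$ and $A_h\circ g+A_h$ constant. Let $\hat\pi$ be the permutation that $\pi$ induces on the sets $K$, so that $\partial\hat\pi=\pi\partial$. Put $b=x'+\hat\pi x$ and $\hat g(z)=\hat\pi z+b$. Then $\hat g(x)=x'$ and
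$$\partial b=\partial x'+\pi\partial x=a.$$
Hence $\partial\circ\hat g=g\circ\partial$, and $\hat g$ changes $T_{h,d}$ by a constant.

Now apply Lemma 2 to $\varphi$. Each variable $z$ occupies a set $K_z$ of $d$ inputs. An input $i\in K_z$ receives $z+\epsilon_i$ for some constant $\epsilon_i$, and every other input $i$ receives a constant $\epsilon_i$. Let $e$ set $X_{\{i\}}=\epsilon_i$ for all $i$, and $X_K=0$ for all $d$-element sets other than the $K_z$. With $x_{K_z}=z$, the vector $\partial x$ is exactly the required substitution. ∎

Let $G_{h,d}$ be the group that Lemma 1 gives for $T_{h,d}$.

**Theorem 4.** *The groups $G_{h,2}$ have two orbits, and deciding whether $S_{1,e}$ is nonempty is NP-complete. For every choice of non-uniform $G_{h,2}$-invariant distributions, one for each $h$, MPE inference is NP-hard. For the uniform distributions on $S_1$, it is NP-hard to approximate $\Pr(e)$ within any multiplicative factor.*

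*Proof.* Membership in NP is clear. Given a CNF formula $\psi$, introduce a variable $z_o$ for each occurrence $o$ of a literal. Let $O_v^+$ and $O_v^-$ be the positive and negative occurrences of the variable $v$, and put
$$\varphi=\bigwedge_{\text{clauses }C}\ \bigvee_{o\in C}z_o\ \wedge\ \bigwedge_v\neg\Big(\bigvee_{o\in O_v^+}z_o\ \wedge\bigvee_{o\in O_v^-}z_o\Big).$$
A satisfying assignment selects at least one literal from each clause and never selects two opposite literals. So $\varphi$ is satisfiable exactly when $\psi$ is. Each $z_o$ occurs twice. With balanced trees, the depth $h$ of $\varphi$ is $O(\log|\psi|)$, so $4^h$ is polynomial. Lemma 3 gives evidence $e$ with $S_{1,e}\neq\emptyset$ exactly when $\psi$ is satisfiable.

In a non-uniform invariant distribution, the states of one orbit are strictly more probable than those of the other. Run MPE inference on the evidence for $\varphi$ and on the evidence for $\neg\varphi$. If $\varphi$ is satisfiable, one of the two answers satisfies it.

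Finally, under the uniform distribution on $S_1$, we have $\Pr(e)>0$ exactly when $S_{1,e}\ne\emptyset$. ∎

With $d=3$, the construction contains all graphical models with rational tables.

**Theorem 5.** *Let $\mathcal M$ be a Bayesian or Markov network over binary variables, given by rational tables. In polynomial time we can compute a number $h$ with $4^h$ polynomial in the size of $\mathcal M$, evidence $e$, and a list $\mathbf Z$ of variables of $T_{h,3}$ with the following property. Under the uniform distribution on the orbit $S_1$ of $G_{h,3}$, the conditional distribution $\Pr(\mathbf Z\mid e)$ is that of $\mathcal M$.*

The proof is in the appendix.

### Width Four

Flipping a variable in a cubic polynomial leaves a quadratic error, which the swaps in (1) cannot cancel. With four variables per component, we can first reduce the quadratic error to a linear one and then cancel that.

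Let component $i$ consist of variables $X_{i,\alpha\beta}$ with $\alpha,\beta\in\mathbb F_2$, and put
$$y_i=\sum_{\alpha,\beta}x_{i,\alpha\beta},\qquad p_i=\sum_{\alpha,\beta}\alpha\,x_{i,\alpha\beta},\qquad q_i=\sum_{\alpha,\beta}\beta\,x_{i,\alpha\beta}.$$
The values $y_i,p_i,q_i,x_{i,11}$ form a linear coordinate system on the component. Flips can therefore change any one of them and fix the other three. We also use two kinds of permutations.

- Moving the value at $(\alpha,\beta)$ to $(\alpha+1,\beta)$ replaces $p_i$ by $p_i+y_i$, and fixes $y_i$ and $q_i$.
- Moving the value at $(\alpha,\beta)$ to $(\alpha,\beta+s+t\alpha)$ replaces $q_i$ by $q_i+sy_i+tp_i$, and fixes $y_i$ and $p_i$.

**Lemma 6.** *Let $f(y)=Q(y)+\sum_{(i,j,l)\in\mathcal C}y_iy_jy_l$, where $Q$ has degree at most two and $\mathcal C$ is a set of pairwise disjoint triples of distinct indices. Then*
$$T_f=f(y)+\sum_{(i,j,l)\in\mathcal C}\big(p_iy_j+p_jy_l+p_ly_i\big)+\sum_iq_i$$
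*is nonconstant and homogeneous, by relabelings that preserve every component.*

*Proof.* Call a relabeling *admissible* if it preserves every component and changes $T_f$ by a constant. These relabelings form a group. Translations of $q_i$ and of $x_{i,11}$ are admissible, and the former show that $T_f$ is nonconstant.

For every linear form $\ell(y,p)$, permutations of the second kind give a relabeling $\sigma_\ell$ that fixes $y$ and $p$ and satisfies $T_f\circ\sigma_\ell=T_f+\ell$. Suppose that $g$ preserves the components and that $T_f\circ g=T_f+\ell(y,p)+c$. Then
$$T_f\circ g\circ\sigma_\ell=T_f+c.$$
So $g\circ\sigma_\ell$ is admissible, and it acts on $(y,p)$ as $g$ does.

Translating $p_i$ changes $T_f$ by a linear form in $y$. Hence some admissible relabeling changes $p_i$ and fixes the rest of $(y,p)$.

Next consider $y_i$. If $i$ lies in no triple, translating $y_i$ changes $T_f$ by an affine function of $y$. Otherwise, by cyclic symmetry, we may write its triple as $(i,j,l)$. Apply
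$$y_i\mapsto y_i+1,\qquad p_j\mapsto p_j+y_j .$$
The terms $y_iy_jy_l$ and $p_jy_l$ each gain $y_jy_l$, and these gains cancel. The term $p_ly_i$ gains $p_l$, and $Q$ gains an affine function of $y$. No other term changes, because the triples are disjoint. In both cases the total change is affine in $(y,p)$. Hence some admissible relabeling changes $y_i$ and fixes the rest of $y$.

To move any state to any other, first match $y$, then match $p$, and finally translate the remaining coordinates. ∎

**Theorem 7.** *There is an efficiently constructible sequence of groups of width at most four, each with two orbits and an efficiently computable orbit statistic, for which marginal inference is #P-hard under every choice of non-uniform invariant distributions. If the group and distribution are part of the input, then under the exponential time hypothesis marginal inference with two orbits and width at most four cannot be done in time $2^{o(n)}$.*

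*Proof.* Let $C$ be a circuit with $m$ inputs and $s$ NAND gates. Introduce a variable $z_v$ for each input or gate $v$, five variables $a_v,b_v,c_v,\lambda_v,\mu_v$ for each gate, and one variable $\nu$. These $m+6s+1$ variables form the vector $y$. Write $v'$ and $v''$ for the predecessors of gate $v$, and put
$$f=\nu\,(z_{\mathrm{out}}+1)+\sum_{\text{gates }v}\Big[c_v\,(a_vb_v+z_v+1)+\lambda_v\,(a_v+z_{v'})+\mu_v\,(b_v+z_{v''})\Big].$$
The cubic monomials $c_va_vb_v$ are disjoint. Lemmas 6 and 1 give a group of width at most four on $n=4(m+6s+1)$ variables whose two orbits are the level sets of $T_f$.

Let $\rho$ assign some inputs of $C$, and let $\#C(\rho)$ be the number of accepted inputs that extend $\rho$. Let $e$ set $X_{i,01}=X_{i,10}=X_{i,11}=0$ in every component, and set $X_{i,00}$ according to $\rho$ for the assigned inputs. On completions of $e$ we have $p=q=0$ and $y_i=x_{i,00}$, so $T_f=f(y)$.

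Sum $(-1)^f$ over the $3s+1$ multipliers $\nu,c_v,\lambda_v,\mu_v$. The result is $2^{3s+1}$ if all expressions in parentheses vanish, and zero otherwise. They all vanish exactly when the remaining variables describe an accepting computation. Therefore
$$|S_{0,e}|-|S_{1,e}|=2^{3s+1}\,\#C(\rho).$$

Let $\theta_0\neq\theta_1$ be the probabilities of single states in the two orbits. Two marginal queries with complete evidence reveal them. A third query gives
$$\Pr(e)=\theta_0|S_{0,e}|+\theta_1|S_{1,e}|.$$
Since $|S_{0,e}|+|S_{1,e}|$ is the known number of completions, we recover $\#C(\rho)$.

For the first claim, take one circuit $C_k$ for each $k$. It receives one bit for each possible clause of at most three literals over $k$ variables, together with an assignment, and checks that the assignment satisfies the selected clauses. Fixing the clause bits by $\rho$ gives #3SAT, which is #P-complete (Valiant 1979).

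For the second claim, let $C$ evaluate a given 3-CNF formula, and give weight $1$ to the states of $S_0$ and weight $2$ to those of $S_1$. Then $n$ is linear in the number of variables and clauses. The exponential time hypothesis excludes algorithms subexponential in that number (Impagliazzo, Paturi, and Zane 2001). ∎

### Markov Logic Case Study

For $d=2$, the variables of $T_{h,2}$ are the $\mathtt{Smokes}$ and $\mathtt{Friends}$ atoms of $k=4^h$ people, and $(\partial x)_i=\mathtt{Odd}(i)$. Consider the ground MLN with the single formula
$$\ln 2\qquad A_h\big(\mathtt{Odd}(1),\dots,\mathtt{Odd}(k)\big).$$
Its states have only two probabilities, one twice the other, and its partition function is $3\cdot2^{n-1}$. Any two equally probable states are related by a symmetry that renames people and flips atoms. Still, by Theorem 4, MPE inference in this model is NP-hard.

## 5 Tractability at Bounded Width

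We now show that width four in Theorem 7 is the least possible, and that Theorem 4 needs unbounded width, under the usual complexity assumptions. Both proofs replace $G$ by a Sylow 2-subgroup, that is, a subgroup whose order is a power of two and whose index is odd.

### Orbits as Systems of Equations

Passing to a Sylow subgroup can shrink the group by an exponential factor. At bounded width, however, the orbits stay large.

**Lemma 8.** *Let $G$ have width at most $w$ and $N$ orbits, and let $P$ be a Sylow 2-subgroup of $G$. Then every orbit of $P$ has at least $2^{\,n-w(w+1)\ln N}$ states.*

*Proof.* First let $O$ be an orbit of any group of relabelings of $v\le w$ variables, with $O\ne\mathbb F_2^v$. Some state of $O$ has a neighbor outside $O$, and so all of them do. Counting these pairs gives $|O|\le w(2^v-|O|)$. Hence
$$|O|/2^v\le w/(w+1)\le e^{-1/(w+1)}. \tag{2}$$

Choose a state $x$ whose $G$-orbit has at least $2^n/N$ members. Let $x_1,\dots,x_k$ be its restrictions to the components, and let $G_i$ be the subgroup that fixes $x_1,\dots,x_i$, with $G_0=G$. The size of the orbit of $x$ is the product of the sizes of the orbits $G_{i-1}x_i$. Call component $i$ *full* if $G_{i-1}x_i$ contains all states of that component. By (2), at most $(w+1)\ln N$ components are not full. They contain at most $w(w+1)\ln N$ variables.

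The group $G$ is transitive on the joint states of the full components. Indeed, starting from any state, visit the full components in increasing order. At component $i$, apply an element of $G_{i-1}$ that moves its current state to $x_i$. This leaves the earlier full components unchanged.

The stabilizer $H$ of one such joint state thus has index a power of two. Since $P$ has odd index, $G=PH$, and $P$ is transitive on these joint states too. Every $P$-orbit therefore projects onto all states of the full components. ∎

**Lemma 9.** *Let $P$ be a group of relabelings of width at most $w$ whose order is a power of two. An orbit of $P$ with $2^{n-r}$ states is the common zero set of $r$ polynomials over $\mathbb F_2$ of degree at most $w^{w-1}$. For $w=2$, these polynomials can be computed in polynomial time from generators of $P$ and one state of the orbit.*

The proof, in the appendix, writes the sifting procedure of permutation group algorithms (Seress 2003) as a polynomial map.

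### Exact and Approximate Inference

**Theorem 10.** *Suppose we are given a group $G$ of width at most three with $N$ orbits, and a $G$-invariant distribution with efficiently computable weights. Then exact MPE and marginal inference with arbitrary evidence take deterministic time polynomial in the input size and $N$.*

*Proof.* The group acts faithfully on the $2n$ literals. A Sylow subgroup of a permutation group given by generators can be computed in polynomial time (Kantor 1985). Compute a Sylow 2-subgroup $P$ of $G$. The sizes of its components are powers of two, so its width is at most two.

By Lemma 8, each $P$-orbit has $2^{n-r}$ states for some $r$ with $2^r\le2^{12\ln N}\le N^9$. Thus there are at most $N^9$ such orbits. By Lemma 9, each is defined by $r$ quadratic equations, and these give a membership test.

To list the orbits, start from any representative. Test each neighbor of each listed representative, and add it to the list if it lies in no listed orbit. If two orbits contain neighboring states, every state of the first has a neighbor in the second. The state space is connected, so all orbits are found.

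Let an orbit $O$ have equations $f_1=\dots=f_r=0$. The number of completions of $e$ in $O$ is
$$2^{-r}\sum_{\lambda\in\mathbb F_2^r}\ \sum_{x\text{ completes }e}(-1)^{\lambda_1f_1(x)+\dots+\lambda_rf_r(x)}.$$
Each inner sum has a quadratic exponent and can be computed in polynomial time (Ehrenfeucht and Karpinski 1990). Explicitly, write the exponent as $x_1x_2+x_1\ell_1+x_2\ell_2+f'$, with $\ell_1,\ell_2,f'$ free of $x_1,x_2$. Summing over these two variables gives $2(-1)^{\ell_1\ell_2+f'}$, whose exponent is again quadratic. Repeating this leads to an affine exponent, for which the sum is immediate.

We can therefore count every suborbit of $P$, and construct a member of a nonempty one by fixing variables one at a time. The weight $W$ is constant on each suborbit. Now proceed as in Theorem 2 of Niepert and Van den Broeck (2014). For MPE inference, return a member of the nonempty suborbit with the largest $W$. For marginal inference, add the suborbit sizes weighted by $W$, and divide by the same sum for empty evidence. ∎

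At larger fixed width, suborbits can be hard to count, but they cannot be small without being empty.

**Theorem 11.** *Let $G$ have width at most $w$ and at most $N$ orbits, and put $\kappa=(w+1)w^w$. For all evidence $e$, every nonempty suborbit contains at least a fraction $N^{-\kappa}$ of the completions of $e$.*

*Consequently, in a $G$-invariant distribution, $O(N^\kappa)$ evaluations of $W$ at random states suffice for MPE inference, and $O(N^\kappa/\varepsilon^2)$ suffice for approximate marginal inference, each with success probability $3/4$. The algorithms need $w$ and $N$ but not $G$.*

*Proof.* Let $x$ belong to the suborbit, and let $O$ be its orbit under a Sylow 2-subgroup. By Lemmas 8 and 9, the indicator of $O$ is a product $\prod_i(1+f_i)$ of degree at most
$$w(w+1)\ln N\cdot w^{w-1}=\kappa\ln N.$$
After substituting $e$, this polynomial is still nonzero at $x$. A nonzero Boolean function of degree $D$ over $\mathbb F_2$ equals one on at least a fraction $2^{-D}$ of its inputs. This is the minimum distance of Reed–Muller codes (MacWilliams and Sloane 1977). The first claim follows, since $2^{-\kappa\ln N}\ge N^{-\kappa}$.

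A uniformly random completion is thus a most probable one with probability at least $N^{-\kappa}$. Keeping the best of $O(N^\kappa)$ samples solves MPE inference.

Let $\mu$ and $M$ be the mean and maximum of $W$ over the completions. Then $M\le N^\kappa\mu$, so $\mathbb E[W^2]\le M\mu\le N^\kappa\mu^2$. By Chebyshev's inequality, $O(N^\kappa/\varepsilon^2)$ samples estimate $\mu$ within a factor $1\pm\varepsilon/3$ with probability $7/8$. This estimates the total weight of the completions. Dividing by the corresponding estimate for empty evidence gives $\Pr(e)$ within a factor $1\pm\varepsilon$, for $0<\varepsilon\le1$. ∎

The exponent must grow with $w$. For $w=4^h$, Lemma 2 turns $A_h$ into a conjunction of $\sqrt w$ literals by evidence alone. The direct product of $j$ copies of its two-orbit group has width at most $w$ and $N=2^j$ orbits. It has a suborbit containing exactly a fraction $N^{-\sqrt w}$ of the completions.

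### Markov Logic Case Study

Give weight $\ln2$ to the formula $T_E$ of (1), for a graph with no nontrivial automorphism. A permutation of the variables that preserves this distribution must preserve the multilinear polynomial $T_E$. The linear terms force it to preserve the set of variables $v_i$, and hence the set of variables $u_i$. On each set it acts as a graph automorphism, so it is the identity.

The model therefore has no exchangeable decomposition with more than one component. Once flips are allowed, it is invariant under a group with two orbits and width at most two. Theorem 10 then gives exact inference in polynomial time, whatever the treewidth of the graph.

## 6 Discussion and Conclusion

The theory of tractability through exchangeability asks for few orbits and for suborbits that can be searched and counted. For variable-value symmetries, we have determined the widths at which the first requirement yields efficient inference by itself. It does so for exact inference up to width three, and for randomized MPE and approximate inference at every fixed width. Beyond these ranges, two orbits suffice for hardness. The lower bounds carry over to every broader notion of symmetry that includes relabelings, such as that of Madan et al. (2018).

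Two questions remain. The best exponent in the density bound of Theorem 11 lies between $\Omega(\sqrt w)$ and $(w+1)w^w$. We also have not determined the threshold for variables with larger domains, since Lemma 8 uses the fact that the number of states is a prime power.

### Symmetric Functions in Other Fields

The closest earlier construction is that of Krotov and Potapov (2014), recalled in (1). They raise the problem of finding non-quadratic functions with a similar cancellation property. Theorem 10 shows that their quadratic mechanism cannot give hard inference, and Lemma 6 extends it just far enough to do so. The contrast between counting zeros of quadratic and of cubic polynomials is due to Ehrenfeucht and Karpinski (1990), and the use of multipliers in Theorem 7 is standard in that setting. Our contribution is to show that this contrast governs the orbits of arbitrary groups of relabelings, at widths three and four.

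Functions whose level sets are orbits also occur in secure computation and communication complexity. Feige, Kilian, and Naor (1994) embed every function in a random self-reducible one, possibly with exponential growth. Göös and Pitassi (2014) use small *versatile* gadgets, which contain a conjunction and have symmetries much like those of Definition 3. Hiwatashi and Eriguchi (2026) characterize the functions that admit ideal private simultaneous messages schemes in terms of group actions. In those settings a symmetry may permute a party's whole input domain arbitrarily. Here it may only permute and flip single bits, and the model must have polynomial size. These two restrictions make the examples lower bounds for inference with ordinary evidence.

## Appendix A: Proof of Lemma 2

Define $\delta_0=1$ and $\delta_{h+1}=(\delta_h,\delta_h,0,0)$. Flipping the first two inputs of $A$ flips its value. By induction,
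$$A_h(u+\delta_h)=A_h(u)+1\quad\text{for all }u. \tag{3}$$
In particular, $A_h$ is nonconstant.

The statistic $A_0$ is homogeneous, and $A$ is homogeneous as a case of (1). Suppose that $A_h$ is homogeneous, and write $B(u)=(A_h(u^1),\dots,A_h(u^4))$. Given states $u,v$ of $A_{h+1}$, choose a relabeling $g(z)=\pi z+a$ of four bits with $g(B(u))=B(v)$ and $A\circ g+A$ constant.

Let $\hat g$ permute the four parts by $\pi$ and then add $\delta_h$ to each part $i$ with $a_i=1$. By (3), $B\circ\hat g=g\circ B$. So $\hat g$ changes $A_{h+1}$ by a constant, and corresponding parts of $\hat g(u)$ and $v$ have equal values under $A_h$.

By induction, each part of $\hat g(u)$ can be moved to the corresponding part of $v$ by a relabeling that changes $A_h$ by a constant. That constant is zero, because the two values agree. Composing these four relabelings with $\hat g$ proves that $A_{h+1}$ is homogeneous. The recursion takes time polynomial in $4^h$.

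The substitution is also built by induction on $h$. A formula of depth zero is a constant or a literal. A negation at the root is handled by adding $\delta_h$ to the substitution, which does not change where the variables occur. For a conjunction of two formulas of depth at most $h-1$, use
$$A(\varphi_1,0,\varphi_2,0)=\varphi_1\varphi_2,$$
and apply the induction hypothesis to the four arguments. When $h\ge1$ and $\varphi$ is a single variable or constant, treat it as $\varphi\wedge1$. ∎

## Appendix B: Proof of Theorem 5

Scale each table $\psi$ of $\mathcal M$ so that its entries are nonnegative integers. This leaves the distribution unchanged and keeps the encoding polynomial. For each table, introduce a binary number $a_\psi$ with enough bits to represent its largest entry. A circuit of polynomial size checks that $a_\psi<\psi(z)$ for all tables. For each state $z$ of $\mathcal M$, it accepts exactly $\prod_\psi\psi(z)$ choices of these numbers.

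Introduce a variable for each gate. Write a CNF formula stating that all gates are evaluated correctly and that the output is one. Add a clause $v\vee\neg v$ for any variable $v$ that does not yet occur. The gate values are determined by the inputs, so each $z$ still has $\prod_\psi\psi(z)$ satisfying extensions.

If a variable occurs $j$ times, replace its occurrences by copies $v_1,\dots,v_j$, and add the clauses $\neg v_i\vee v_{i+1}$ with indices modulo $j$. These force the copies to agree, so the numbers of extensions are unchanged. Every variable now occurs exactly three times. With balanced trees, the resulting formula $\varphi$ has logarithmic depth $h$.

Take the evidence $e$ that Lemma 3 gives for $\varphi$, and let $\mathbf Z$ contain one copy of each variable of $\mathcal M$. Conditioned on $e$, the uniform distribution on $S_1$ is uniform on the satisfying assignments of $\varphi$. Hence $\Pr(\mathbf Z=z\mid e)$ is proportional to $\prod_\psi\psi(z)$. ∎

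## Appendix C: Proof of Lemma 9

Let $O$ be the orbit.

**Coordinates.** A group of matrices over $\mathbb F_2$ whose order is a power of two is unitriangular in a suitable basis. Apply this to the permutations of $P$ on each component, and assign the $j$th new coordinate of each component to *level* $j$. A state becomes a tuple of vectors $\xi=(\xi_1,\dots,\xi_w)$. Each $g\in P$ adds to $\xi_j$ an affine function of $\xi_1,\dots,\xi_{j-1}$. This form survives a shift of the origin, so we may assume $0\in O$.

Adjoin a constant coordinate $\xi_0=1$ at level zero. Then $g$ acts by a matrix $I+E_g$, where level $j$ of $E_g\xi$ depends only on levels below $j$.

**A chain of stabilizers.** Let $V_j$ be the set of states that vanish on levels $1,\dots,j$, and let
$$P_j=\{g\in P:g(0)\in V_j\}.$$
This is the stabilizer of zero in the action on the first $j$ levels. In particular, $P_0=P$ and $P_w$ is the stabilizer of the state $0$.

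On $V_{j-1}$, an element $g\in P_{j-1}$ adds a fixed vector $\tau_j(g)$ to level $j$. The map $\tau_j$ is a homomorphism with kernel $P_j$. Its image $L_j$ is a subspace of level $j$. We have $|O|=[P:P_w]=\prod_j|L_j|$, so the codimensions of the $L_j$ sum to $r$.

**Clearing one level.** Choose $g_1,\dots,g_m\in P_{j-1}$ whose images under $\tau_j$ form a basis of $L_j$. Extend the dual basis to linear forms $\alpha_1,\dots,\alpha_m$ on all of level $j$, and define
$$R_j(\xi)=\big(I+\alpha_1(\xi_j)E_{g_1}\big)\cdots\big(I+\alpha_m(\xi_j)E_{g_m}\big)\,\xi .$$
Each factor is either the identity or some $g_l$, so $R_j(\xi)$ lies in the $P$-orbit of $\xi$. If $\xi\in V_{j-1}$ and $\xi_j\in L_j$, the product adds $\xi_j$ to level $j$. In that case $R_j(\xi)\in V_j$.

The polynomial map $R_j$ has degree at most $w$. To see this, expand the product. A term containing $s$ of the matrices $E_g$ has a coefficient of degree $s$.

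- If $s<w$, the term has degree at most $s+1\le w$.
- If $s=w$, the product of matrices reads only the constant coordinate, so the term has degree at most $w$.
- If $s>w$, the product of matrices is zero.

**The equations.** Put $\xi^{(0)}=\xi$ and $\xi^{(j)}=R_j(\xi^{(j-1)})$. We claim that
$$\xi\in O\iff \xi^{(j-1)}_j\in L_j\ \text{ for }j=1,\dots,w. \tag{4}$$
If all these conditions hold, then $\xi^{(j)}\in V_j$ by induction. So $\xi^{(w)}=0$ and $\xi\in O$.

Conversely, let $\xi\in O$, and suppose inductively that $\xi^{(j-1)}\in O\cap V_{j-1}$. This state equals $g(0)$ for some $g\in P_{j-1}$. Its level $j$ is then $\tau_j(g)\in L_j$, and so $\xi^{(j)}\in O\cap V_j$. This proves (4).

The $j$th condition in (4) consists of $\operatorname{codim}L_j$ linear equations in $\xi^{(j-1)}$. These have degree at most $w^{j-1}$ in $\xi$, and hence in the original variables. Altogether we obtain $r$ equations of degree at most $w^{w-1}$.

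**Computation for $w=2$.** For a component $\{u,v\}$, take $u+v$ at level one and $v$ at level two. A singleton component has level one. The group permutes the $2n$ literals, together with the two values of each level-one coordinate. The subgroup $P_1$ is the pointwise stabilizer of the latter values, so generators for it can be found in polynomial time (Seress 2003).

The images of generators of $P_{j-1}$ span $L_j$. Gaussian elimination then gives the elements $g_l$, the forms $\alpha_l$, and equations for $L_j$. We can thus evaluate the polynomials in (4) efficiently. They are quadratic, so their coefficients are determined by their values on the states with at most two nonzero coordinates. ∎
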